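# Sharp Minimax Constants for Finding $k$ Arms in the Top $\rho$ Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PAC identification of any $k$ arms among the top $\rho$ fraction of a finite or infinite set, with the threshold of the top arms either known or unknown. Ren, Liu and Shroff bounded the sample complexity of these four problems up to constant or logarithmic factors. We determine it up to a factor $1+o(1)$ as the tolerance $\epsilon$ tends to zero, apart from a few regimes that we list. For a known threshold, the answer is a max–min formula, which can be more than twice the sum of the usual search and verification costs. For an unknown threshold, it is either the same formula or the root of a binomial large-deviation equation. For example, finding one arm costs $(1+o(1))\log(1/\delta)/(2\rho\epsilon^2)$ samples as $\epsilon,\delta,\rho\to0$ at any relative rates. We also close, non-asymptotically, the logarithmic gap for finite sets with a known threshold.

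## 1 INTRODUCTION

**Background.** In quantile exploration, a decision maker samples the arms of a bandit to find $k$ arms that are good enough, rather than the $k$ best. Ren, Liu and Shroff [1] formulated four versions of this task. They found the optimal order of the sample complexity for one version and left logarithmic gaps in the others. This paper asks for the leading term, including its constant.

**Model and Notations.** Arm $a$ gives independent rewards in $[0,1]$ with mean $\mu_a$. Let $\epsilon,\delta\in(0,\frac12)$.

- In the *finite* case there are $n$ arms, $k\le m\le n/2$ and $\rho=m/n$. The threshold $\lambda$ is the $m$-th largest mean. A *draw* picks an arm uniformly at random, with replacement.
- In the *infinite* case each draw gives a new arm, whose mean has an unknown distribution function $\mathcal F$. Here $\rho<\frac12$, $\lambda=\sup\{y:\mathcal F(y)\le1-\rho\}$, and we write $m=\infty$.

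**Problem 1 (Q-FK, Q-IK).** Given $\lambda$, return $k$ distinct arms of a finite (Q-FK) or infinite (Q-IK) set that, with probability at least $1-\delta$, all have mean at least $\lambda-\epsilon$.

**Problem 2 (Q-FU, Q-IU).** Do the same without being given $\lambda$.

Let $N$ denote the number of samples taken. Let $N_{\rm K}$ and $N_{\rm U}$ be the infimum of the worst-case value of $\mathbb EN$ over algorithms for Problems 1 and 2, respectively. Logarithms are natural, and $\mathrm{kl}$ is the Bernoulli relative entropy. Put
$$L=\log\tfrac1\delta,\qquad \ell=\log\tfrac k\delta,\qquad q=k-1,\qquad u=m-k+1 .$$
Let $\rho_i=\frac{m-i}{n-i}$ in the finite case and $\rho_i=\rho$ in the infinite case. Searching, locating the threshold and verifying the answer have the respective scales
$$A=\sum_{i=0}^{k-1}\frac1{\rho_i},\qquad B=\frac L{\rho_{k-1}},\qquad V=k\ell .$$

Our results involve two quantities. With $\ell/0=\infty$, the first is
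$$\Phi=\sup_{0<x\le1}\Phi(x),\qquad \Phi(x)=\sum_{i=0}^{k-1}\min\Big\{\frac1{\rho_ix^2}+\ell,\ \frac{\ell}{(1-x)^2}\Big\}.\tag{1}$$
The second is $\Psi=ns_*$ in the finite case and $\Psi=t_*/\rho$ in the infinite case, where $s_*$ and $t_*$ are the largest roots of
$$m\,\mathrm{kl}\big(\tfrac qm,\,1-e^{-s}\big)=L,\qquad t-q-q\log\tfrac tq=L.\tag{2}$$
For $k=1$ both definitions give $\Psi=L/\rho$.

**Theorem 1 (Main result).** *Consider any sequence of finite or infinite problems with $\epsilon\to0$.*

*(a) If $m\to\infty$ (automatic for infinite sets) and $1/\rho+\ell\to\infty$, then*
$$N_{\rm K}=(1-\delta+o(1))\,\frac{\Phi}{2\epsilon^2}.$$

*(b) If $\delta\to0$ and $V=o(A+B)$, then $N_{\rm U}=(1+o(1))\,\Psi/(2\epsilon^2)$.*

*(c) If $\delta\to0$ and $B=o(A+V)$, then $N_{\rm U}=(1+o(1))\,\Phi/(2\epsilon^2)$.*

For infinite sets, equating the two terms in (1) gives
$$\Phi=\frac{k\ell}{(1-x_*)^2},\qquad\text{where }x_*\in(0,1)\text{ solves }\ \rho\ell\,x^3(2-x)=(1-x)^2 .$$
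The bound $\Theta((A+V)/\epsilon^2)$ of [1] therefore does not become exact with any single constant. The ratio $\Phi/(A+V)$ tends to $1$ as $\rho\ell\to0$ or $\infty$, but it equals $16/7$ at $\rho\ell=4/3$.

For Q-IU, part (b) applies if $k\rho\to0$, and part (c) applies if $k\rho\to\infty$ or $L=o(k)$.

The following facts are proved in the supplementary materials.

**Lemma 2 (Properties of $\Phi$ and $\Psi$).**

1. $\Phi(1)=A+V$, and $\Phi(x)\le(1-\eta)^{-2}\Phi(1)$ for $x\notin[\eta,1-\eta]$.
2. $t_*(q,L)$ is increasing and homogeneous of degree one, and $q+L\le t_*\le2(q+L)$.
3. For finite sets, $0\le s_*-\frac Lu-\log\frac mu\le1$ and $\max\{us_*,\,m(1-e^{-s_*})\}\le t_*\le ms_*$.
4. Multiplying $L$ by $c\ge1$ multiplies $\Phi$ and $\Psi$ by at most $c$.
5. If $L\ge1$, then $A+B\le2\Psi$ and $A+B\le2V/\rho$.

Throughout, $\eta>0$ is a small constant that is sent to zero last. Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ depend only on $\eta$.

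## 2 RELATED WORKS

**Table 1.** Worst-case sample complexity, multiplied by $\epsilon^2$. Entries with $\sim$ hold in the limits of Theorem 1.

| PROBLEM | WORK | SAMPLE COMPLEXITY |
|---|---|---|
| Q-IK | [1] | $\Theta(k/\rho+k\ell)$ |
| | **This paper** | $\sim(1-\delta)k\ell/(2(1-x_*)^2)$ |
| Q-FK | [1] | $O(n\log\frac{m+1}u+k\ell)$ and $\Omega(kn/m+k\ell)$ |
| | **This paper** | $\Theta(n\log\frac{m+1}u+k\ell)$, and $\sim(1-\delta)\Phi/2$ |
| Q-IU | [1] | $O((L^2+k)/\rho+k\ell)$ and $\Omega((L+k)/\rho+k\ell)$ |
| | [2] | $O(L/\rho+L^2)$ for $k=1$ |
| | [3] | $O(\frac L\rho\log\frac1\rho)$ for $k=1$ |
| | **This paper** | $\sim t_*/(2\rho)$ if $k\rho\to0$; $\sim\Phi/2$ if $k\rho\to\infty$ or $L=o(k)$ |
| Q-FU | [1] | $O(\frac nmL^2+n\log\frac{m+2}{m+2-2k}+k\ell)$ for $2k<m$ |
| | **This paper** | $\sim\Psi/2$ if $V=o(A+B)$; $\sim\Phi/2$ if $B=o(A+V)$ |

After [1], Roy Chaudhuri and Kalyanakrishnan [2] and Gong and Sellke [3] improved the dependence on $\delta$ for an unknown threshold. Gong and Sellke also found a sharp constant for $k=1$ under a deterministic budget, where the complexity has a different order. Hassidim, Kupfer and Singer [4] obtained the constant $\frac12$ for $k=m=1$ and large $n$, with a matching lower bound for elimination algorithms.

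We do not use the lower bounds for $k>1$ stated in [2]. The infinite-armed one concerns a model in which draws can repeat an arm. The finite-armed one grows like $\log m$ for $k=2$ and $n=2m$, so as stated it conflicts with the upper bound of [1].

Sharp results also exist when every arm follows one of two *known* distributions. For finding one arm, repeated sequential tests are optimal [5, 6], and Malloy, Tang and Nowak [7] identified the leading constant for rare, weak signals. Malloy and Nowak [8] treated the recovery of all rare arms. Such instances correspond to $x=1$ in (1), which is in general not the worst case.

Our algorithms borrow several ideas. The screening test is that of [5–7]. The quantile estimator is from [3]. Thresholds that move with the sample size appear in Grossman and Moshkovitz [9] and in [3]. A reserve of unscreened random arms is used in [4]. Running Median-Elimination [10] on small groups follows [1, 2]. Our lower bounds use changes of measure, in the tradition of Mannor and Tsitsiklis [11].

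## 3 LOWER BOUND ANALYSIS

Complete proofs for this section are in the supplementary materials.

**Theorem 3 (Lower bound for Q-FK and Q-IK).** *Under the assumptions of Theorem 1(a), $2\epsilon^2N_{\rm K}\ge(1-\delta-o(1))\Phi$.*

*Proof Sketch.* We give $m+1$ arms mean $\lambda$, most other arms mean about $\lambda-x\epsilon$, and a small fraction a mean just below $\lambda-\epsilon$. Measure samples in units of $1/(2\epsilon^2)$. Comparison with an instance that has one more top arm shows that finding $J$ top arms costs $\sum_{i<J}1/(\rho_ix^2)$. Comparison with an instance that has one more low arm shows that each returned top arm costs a further $\ell$, and each returned middle arm costs $\ell/(1-x)^2$. These costs fall on disjoint sets of arms, so they add. $\square$

The same comparisons show that the Q-FK algorithm of [1] has optimal order for every $k$.

**Theorem 4 (Order of Q-FK).** *For all $k\le m\le n/2$ and $\epsilon,\delta\le\frac18$,*
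$$N_{\rm K}=\Theta\Big(\frac1{\epsilon^2}\Big(n\log\frac{m+1}{m+1-k}+k\log\frac k\delta\Big)\Big).$$

**Theorem 5 (Lower bound for Q-FU and Q-IU).** *If $\epsilon,\delta,\rho\to0$, then $2\epsilon^2N_{\rm U}\ge(1-o(1))\Psi$.*

*Proof Sketch.* We plant $m'\le m$ top arms, slightly too few for $k$ of them to be found in the available time. The likelihood of the data under $j$ planted arms is an elementary symmetric polynomial. A reverse form of Newton's inequality bounds its decay in $j$. Hence the algorithm cannot exclude $j=m$ at level $\delta$, and cannot safely return an ordinary arm. $\square$

## 4 ALGORITHM FOR THE Q-IK AND Q-FK PROBLEMS

In Sections 4 and 5 we assume $\epsilon\le\eta^2/8$ and put
$$\alpha=\eta^2\epsilon,\qquad p=(1-\eta)(1-e^{-\eta}).$$
We use three subroutines, each of which takes fresh samples. Their guarantees are proved in the supplementary materials.

**Lemma 6 (Level).** *For any distribution over arms, a procedure $\mathrm{Level}(\omega,\beta)$ returns $\theta\in[0,\frac32]$ such that, with probability at least $1-\beta$,*
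$$\mathbb P_a\{\mu_a>\theta\}\le(1+\eta)\omega,\qquad \mathbb P_a\{\mu_a\ge\theta-\alpha\}\ge(1-\eta)\omega .$$
*It draws $O_{\eta,\omega}(\log\frac2\beta)$ arms and samples each $O_{\eta,\omega}(\epsilon^{-2})$ times.*

A *ladder* of length $T\ge T_1$ has rungs $T_r=\min\{2^{r-1}T_1,T\}$, and ends at the first $R$ with $T_R=T$. At rung $r$ its arm has been sampled $T_r$ times, and its *index* is
$$I_r=\hat\mu_{T_r}+\frac{r}{r+1}\,\alpha ,$$
where $\hat\mu_t$ is the empirical mean of the first $t$ samples. The bonus increases with $r$, so the index rarely falls. The ladder is *faithful* if $I_r\ge\mu_a$ for all $r$. Its *waste* is
$$W=T_1+\sum_{r=2}^RT_r\,\mathbf 1\{I_r<I_{r-1}\}.$$
Both notions refer to the whole reward stream, whether or not it is observed.

**Lemma 7 (Ladder).** *There are $T_1,W_0=O_\eta(\epsilon^{-2})$ such that, for every arm and every $T\ge T_1$, the ladder is faithful with probability at least $1-\eta$, and $\mathbb EW\le W_0$.*

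For $\theta\le\frac32$ and $0<\Delta\le\epsilon$, $\mathrm{Screen}(\theta,\Delta)$ samples an arm and sums the values $(\text{reward}-\theta-\Delta/2)$. It rejects the arm once the sum is at most $-\eta/(4\Delta)$. It passes the arm if this has not happened after $H=\lceil W_0/\eta\rceil$ samples.

A *trial* draws an arm, possibly screens it, and gives it a new ladder unless it was rejected. The *charge* of a trial is its number of screening samples plus the waste of its ladder, if it has one.

**Lemma 8 (Screen).** *Every trial has expected charge $O_\eta(\epsilon^{-2})$. There is $w=w(\eta)\in(0,\frac14]$ such that screened trials satisfy the following.*

1. *An arm of mean at least $\theta+\Delta$ passes and gets a faithful ladder with probability at least $p$.*
2. *If $\mathbb P_a\{\mu_a>\theta\}\le4w$, the expected charge is at most $(1+O(\eta))\,p/(2\Delta^2)$.*

Algorithm 1 measures the distance $x\epsilon$ from the threshold to the bulk of the arms. In each round it then either searches for a top arm or certifies an arm from the bulk, whichever is cheaper.

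> **Algorithm 1: Search-or-Certify**
>
> Set $Ans=\emptyset$ and $\ell'=\log\frac A{p\delta}$. All draws are from the arms outside $Ans$. For $i=0,\dots,k-1$:
>
> 1. If this is the first round with $\rho_i\le w/2$, compute $\theta=\mathrm{Level}(w,\beta)$ for a small constant $\beta=\beta(\eta)$. Let $x$ be $(\lambda-\theta)/\epsilon$ clipped to $[0,1]$.
> 2. Choose the first mode that applies.
>    - *Direct*, if $\rho_i>w/2$: use no screen, and set $v=\lambda$.
>    - *Search*, if $x>1-\eta$, or if $x\ge\eta$ and $\frac1{\rho_ix^2}+\ell\le\frac\ell{(1-x)^2}$: use $\mathrm{Screen}(\lambda-x\epsilon,x\epsilon)$, and set $v=\lambda$.
>    - *Certify*, otherwise: use no screen, and set $v=\lambda-x\epsilon-\alpha$.
> 3. Set $T=\max\{T_1,\lceil\ell'/(2(v-\alpha-\lambda+\epsilon)^2)\rceil\}$.
> 4. Run trials, abandoning a ladder as soon as its index is below $v$. When a ladder has $I_r\ge v$ at every rung, add its arm to $Ans$ and end the round.

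**Theorem 9 (Theoretical performance of Search-or-Certify).** *Let $\lambda$ be any number such that at least a $\rho$ fraction of the arms have mean at least $\lambda$. With probability at least $1-\delta$, Algorithm 1 returns $k$ distinct arms of mean at least $\lambda-\epsilon$. Moreover,*
$$2\epsilon^2\,\mathbb EN\le(1+O(\eta))\Phi+O_\eta(k).$$

*Proof. Correctness:* We always have $v\le\lambda$. So, whatever $\theta$ is, a trial in round $i$ succeeds with probability at least $p\rho_i$. The expected total number of trials is thus at most $A/p$. By Hoeffding's inequality, a trial accepts an arm of mean below $\lambda-\epsilon$ with probability at most $e^{-\ell'}$. The error probability is at most $e^{-\ell'}A/p=\delta$.

*Sample complexity:* A ladder is abandoned either at its first rung or at a rung where its index fell. A round therefore costs at most $T$ plus the charges of its trials. By Wald's identity, the expected sum of these charges is the expected charge of one trial divided by its success probability.

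Suppose Level succeeds. Later rounds remove at most a $w/2$ fraction of the arms present at that time. In all these rounds, the fraction of means above $\theta$ is at most $4w$, and the fraction of means at least $\theta-\alpha$ is at least $w/4$. Also, $\lambda-x\epsilon\ge\theta$ in search mode, and $v\le\theta-\alpha$ in certify mode.

Measure costs in units of $1/(2\epsilon^2)$. Up to a factor $1+O(\eta)$ and an additive $O_\eta(1)$, the expected cost of round $i$ is then at most
$$\ell'\ \ \text{(direct)},\qquad \frac1{\rho_ix^2}+\ell'\ \ \text{(search)},\qquad \frac{\ell'}{(1-x)^2}\ \ \text{(certify)}.$$
With $\ell$ in place of $\ell'$, these terms sum to at most $\Phi(x)$ if $x\in[\eta,1-\eta]$, and to at most $(1+O(\eta))\Phi(1)$ otherwise. Restoring $\ell'$ adds $O_\eta(k\log\frac A{pk})\le\eta A+O_\eta(k)$.

If Level fails, the expected cost is $O_\eta(A+k\ell')=O_\eta(\Phi)$, with a constant that does not depend on $\beta$. For small $\beta$ this case contributes at most $\eta\Phi$. Level itself costs $O_\eta(1)$. $\square$

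## 5 ALGORITHMS FOR THE Q-IU AND Q-FU PROBLEMS

When verification is cheap, we do not estimate $\lambda$ at all. We screen for arms about $\epsilon$ above the bulk, and let the survivors compete with a small random reserve.

> **Algorithm 2: Screen-and-Race**
>
> 1. Compute $\theta=\mathrm{Level}(w,\delta)$ and set $\Delta=\epsilon-3\alpha$.
> 2. Run a $\mathrm{Poisson}(\Psi/p)$ number of trials with $\mathrm{Screen}(\theta,\Delta)$, and $n_1=\lceil16(k+L)/w\rceil$ unscreened trials. Also give ladders to $k$ arbitrary distinct arms.
> 3. Let $\bar n=\Psi/p+n_1+k$. All ladders have length $T=\max\{T_1,\lceil\log(\bar n/\delta)/(2\alpha^2)\rceil\}$. Bring each to its first rung.
> 4. Until $|Ans|=k$, select a ladder of largest current index, preferring the one selected last in a tie. If it is at its last rung, add its arm to $Ans$ and delete all ladders of that arm. Otherwise advance it by one rung.

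**Theorem 10 (Theoretical performance of Screen-and-Race).** *Let $\rho\le w/2$, and let $\delta$ be small in terms of $\eta$. Run with $\delta/3$ in place of $\delta$, Algorithm 2 solves Problem 2, and*
$$2\epsilon^2\,\mathbb EN\le(1+O(\eta))\Psi+O_\eta(V).$$

*Proof.* By Lemma 2(4), it suffices to analyze the algorithm as written and to bound its error by $3\delta$.

*Correctness:* Assume Level succeeds. Let $v=\lambda$ if $\lambda\ge\theta+\Delta$, and $v=\theta-\alpha$ otherwise. In both cases $v-2\alpha\ge\lambda-\epsilon$. We claim that, with probability at least $1-\delta$, some $k$ distinct arms of mean at least $v$ have faithful ladders.

- Suppose $\lambda\ge\theta+\Delta$. By Poisson thinning, the top $m$ arms get faithful ladders independently, each with probability at least $1-e^{-s_*}$. In the infinite case, the number of such arms is Poisson with mean at least $t_*$. The claim follows from (2) and the Chernoff bound.
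- Suppose $\lambda<\theta+\Delta$. While fewer than $k$ such arms have appeared, each unscreened trial supplies a new one with probability at least $w/8$. Since $n_1w/8\ge t_*$, the Chernoff bound applies again.

One of these faithful ladders remains until the algorithm stops, so every returned ladder has $I_R\ge v$. By Hoeffding's inequality, the expected number of ladders with $I_R>\mu_a+2\alpha$ is at most $\delta$. The total error is therefore at most $3\delta$.

*Sample complexity:* A ladder that advances without a fall in its index is selected again. Hence every ladder except the $k$ returned ones ends at its first rung or at a rung where its index fell. Lines 2–4 thus cost at most $kT$ plus the total charge.

In units of $1/(2\epsilon^2)$, Lemma 8 bounds the expected charge of the screened trials by $(1+O(\eta))\Psi+\delta\,O_\eta(\Psi)$. The second term covers the failure of Level. The other ladders and Level contribute $O_\eta(k+L)$. Finally, $\Psi\ge k+L$ gives $\bar n=O_\eta(\Psi)$, so $kT$ contributes
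$$O_\eta\big(V+k\log(\Psi/k)\big)\le\eta\Psi+O_\eta(V).\qquad\square$$

When locating the threshold is cheap, we estimate it and call Algorithm 1. The details are in the supplementary materials.

**Theorem 11 (Performance with an estimated threshold).** *Under the assumptions of Theorem 1(c), $2\epsilon^2N_{\rm U}\le(1+o(1))\Phi$.*

*Proof of Theorem 1.* (a) The lower bound is Theorem 3. For the upper bound, return arbitrary arms with probability $(1-\eta)\delta$, and otherwise run Algorithm 1 with error $\eta\delta$. By Lemma 2(1), replacing $\delta$ by $\eta\delta$ turns $\Phi$ into at most $(1+O(\eta))\Phi+O_\eta(k)$. Also $k=o(\Phi)$, because $\Phi\ge k(1/\rho+\ell)$. Now let $\eta\to0$.

(b) Lemma 2(5) gives $\rho\to0$ and $V=o(\Psi)$. Apply Theorems 5 and 10.

(c) If $k$ were bounded along a subsequence, then $A+V=O(B)$ along it. So $k\to\infty$, and Theorem 3 applies. Combine $N_{\rm U}\ge N_{\rm K}$ with Theorem 11. $\square$

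## 6 CONCLUSION

We found the leading term of the minimax sample complexity of the four quantile exploration problems, and the order of Q-FK for all $k\le m\le n/2$. The constants are asymptotic, and we make no claim about performance at small problem sizes. We have not determined the constant for fixed $\epsilon$. For a known threshold it also remains open when $m$ or $1/\rho+\ell$ is bounded. For an unknown threshold we have not treated fixed $\delta$, or the window where $B\asymp V$ and $A=O(B)$. For infinite sets, this window requires both $k\asymp1/\rho$ and $\log(1/\delta)=\Omega(k)$.

# Supplementary Materials

## 7 PROOF OF LEMMA 2

(1) Use the second term of the minimum for $x<\eta$, and the first for $x>1-\eta$.

(2) Monotonicity, homogeneity and the lower bound follow directly from equation (2). The upper bound follows from $\log y\le y/2+\log2-1$.

(3) The equation for $s_*$ reads
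$$L=q\log\frac q{m(1-e^{-s_*})}+u\Big(s_*-\log\frac mu\Big).\tag{3}$$
Since $q\le m(1-e^{-s_*})\le m$, the first term lies in $[-u,0]$. This proves the first assertion.

On the relevant branches, both left sides in equation (2) equal $\sup_{0<z\le1}\{q\log z-\log\mathbb Ez^X\}$, with $X$ binomial or Poisson. We have
$$e^{-ms(1-z)}\le\big(1-(1-e^{-s})(1-z)\big)^m\le e^{-m(1-e^{-s})(1-z)},$$
so $m(1-e^{-s_*})\le t_*\le ms_*$. Equation (3) then gives $us_*\le L+q\log(t_*/q)+q=t_*$.

(4) This is clear for $\Phi$. The left sides in equation (2) are convex, so their largest roots are nonnegative concave functions of $L$.

(5) For finite sets, $A\le n(\frac1u+\log\frac mu)$ and $B\le nL/u$, so part (3) gives $A+B\le2\Psi$. For infinite sets, use part (2). Finally, $\rho_i\ge\rho(k-i)/k$ gives $A+B\le k(1+\ell)/\rho\le2V/\rho$. $\square$

## 8 PROOFS OF THEOREMS 3 AND 4

In Sections 8 and 9, rewards are Bernoulli and $\epsilon'=(1+\epsilon)\epsilon$. We may assume that the worst-case value of $\mathbb EN$ is finite.

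Let $N_a$ be the number of samples of arm $a$. Suppose $\mu_a,\nu_a\in[\frac14,\frac34]$ and $|\mu_a-\nu_a|\le2\epsilon$. The log-likelihood ratio of $\mu_a$ against $\nu_a$ on these samples is $\mathrm{kl}(\mu_a,\nu_a)N_a+M_a$. Here the $M_a$ are orthogonal stopped martingales whose increments have variance $O(\epsilon^2)$. Hence
$$\mathbb EM_a=0,\qquad \mathbb E\Big(\sum_aM_a\Big)^2=\sum_a\mathbb EM_a^2=O(\epsilon^2\mathbb EN).$$
By Cauchy–Schwarz, every random set $D$ of at most $j$ arms satisfies
$$\mathbb E\sum_{a\in D}|M_a|=O\big(\sqrt{j\epsilon^2\mathbb EN}\big).\tag{4}$$

Fix $x\in(0,1]$ and a Q-FK algorithm. Label the arms uniformly at random, with

- $g_1\ge m$ *high* arms of mean $\lambda=\frac12$,
- $g_2$ *middle* arms of mean $\frac12-x\epsilon'$,
- $g_3$ *low* arms of mean $\frac12-\epsilon'$.

Let $J$ and $K$ count the high and middle arms in $Ans$, and let $\mathcal E$ be the event that $Ans$ is correct. Let $\Lambda_a$ and $\Gamma_a$ be the likelihood ratios, on the samples of $a$, of the labels high and low against its true label.

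**Claim 1.** *(i) We have*
$$\mathbb E\sum_{a\text{ middle},\,a\notin Ans}(-\log\Lambda_a)\ \ge\ g_2\,\mathbb E\log\frac{g_1+1}{g_1+1-J}-k .$$
*(ii) If $g_1\ge m+1$ and $\mathcal C$ is the high or the middle class, then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a\in Ans\cap\mathcal C}\Gamma_a\Big]\le\frac{\delta|\mathcal C|}{g_3+1}.$$

*Proof.* (i) Put $c=\frac{g_1+1}{g_1+1-J}$. Multiplication by $\Lambda_a$ changes the label of $a$ from middle to high. If $a\notin Ans$, this leaves $J$ unchanged. There are $g_2/(g_1+1)$ times as many new labelings as old ones. Under a new labeling, $a$ can be any of the $g_1+1-J$ high arms outside $Ans$. Summing over labelings and over $a$ therefore gives
$$\mathbb E\sum_{a\text{ middle},\,a\notin Ans}c\Lambda_a\le g_2 .$$
Since $-\log\Lambda_a\ge\log c+1-c\Lambda_a$, the left side of (i) is at least $g_2\mathbb E\log c-\mathbb E[K+K\log c]$. Finally, $K\log c\le(g_1+1-J)\log c\le J$ and $J+K\le k$.

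(ii) Multiplication by $\Gamma_a$ changes the label of $a$ to low. The threshold is still $\frac12$, and there are $|\mathcal C|/(g_3+1)$ times as many new labelings as old ones. Under a new labeling, the event being counted implies that $a$ is the only low arm in $Ans$. These events are disjoint for different $a$, and each is an error. Their probabilities sum to at most $\delta$. $\square$

**Theorem 3, finite sets.** By Lemma 2(1), choose $x\in[\eta,1-\eta]\cup\{1\}$ with $\Phi(x)\ge(1-O(\eta))\Phi$. Take $g_1=m+1$ and $g_3=\lfloor\eta(n-m)\rfloor$, so that eventually $g_2\ge(1-2\eta)(n-m)$. Put $y=2\epsilon^2\mathbb EN$, and let $\xi$ denote terms of size $O_\eta(k+\sqrt{ky})$. For the means in use, $\mathrm{kl}(\mu,\nu)=(2+o(1))(\mu-\nu)^2$.

Uniformly in $J\le m$,
$$\log\frac{m+2}{m+2-J}\ge\sum_{j=m-J+1}^m\Big(\frac1j-\frac2{j^2}\Big)\ge\Big(1-O\big(\tfrac1{\log m}\big)\Big)\sum_{i<J}\frac1{m-i},$$
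because the ratio of $\sum j^{-2}$ to $\sum j^{-1}$ is largest at $J=m$. Also $\frac{n-m}{m-i}=\frac1{\rho_i}-1$.

The sum of the $M_a$ over all middle arms has mean zero, and (4) bounds the part inside $Ans$. Claim 1(i) thus gives
$$2\epsilon^2\,\mathbb E\sum_{a\notin Ans}N_a\ge(1-O(\eta))\,\mathbb E\sum_{i<J}\frac1{\rho_ix^2}-\xi .$$

Next apply $-\log\Gamma_a\ge\ell-k\Gamma_a/\delta$ to each of the two classes. Since $|\mathcal C|/(g_3+1)\le2/\eta$, Claim 1(ii) and (4) give
$$2\epsilon^2\,\mathbb E\sum_{a\in Ans}N_a\ge(1-O(\eta))\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(J\ell+\frac{K\ell}{(1-x)^2}\Big)\Big]-\xi .$$
If $x=1$, then $K=0$ on $\mathcal E$ and the term with $K$ is omitted.

On $\mathcal E$ we have $J+K=k$. Adding the two bounds yields
$$y+\xi\ge(1-O(\eta))(1-\delta)\Phi(x).$$
Since $k=o(\Phi)$, the result follows.

**Theorem 3, infinite sets.** Fix the parameters and a Q-IK algorithm. Run it on draws from an $n$-arm set with $m=\lceil\rho n\rceil$. The two definitions of $\lambda$ then agree.

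A draw can be postponed until its arm is first sampled or returned, so at most $N+k$ draws are made. Some arm is drawn twice with probability at most $\mathbb P\{N>n^{1/3}\}+(n^{1/3}+k)^2/n$. This tends to zero uniformly over instances.

Thus, for any $\delta'>\delta$ and all large $n$, we obtain a Q-FK algorithm with error $\delta'$ and no larger cost. The finite-armed $\Phi$ converges to the infinite-armed one as $n\to\infty$ and $\delta'\to\delta$. The finite case now gives the result. $\square$

**Theorem 4.** The upper bound is the guarantee of the algorithm AL-Q-FK in [1], shown in Table 1. For the lower bound, take $x=1$, and let $y$ be $\epsilon^2$ times the worst-case cost.

First use Claim 1(ii) with $g_1=m+1$ and $g_2=0$, where its right side is at most $2\delta$. The inequality $-\log\Gamma\ge\log\frac k{4\delta}+1-\frac{k\Gamma}{4\delta}$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a\in Ans}(-\log\Gamma_a)\Big]\ge\frac{k\ell}4 .$$
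By (4), $y+\sqrt{ky}=\Omega(k\ell)$, and hence $y=\Omega(k\ell)$.

Then use Claim 1(i) with $g_1=m$ and $g_3=0$. Now $J=k$ on $\mathcal E$, so $y+\sqrt{ky}+k=\Omega(n\log\frac{m+1}u)$. Since $k=O(y)$, the proof is complete. $\square$

## 9 PROOF OF THEOREM 5

**Claim 2 (A reverse Newton inequality).** *Let $\sigma_i$ be the elementary symmetric polynomials of more than $2i$ positive numbers, with $\sigma_{-1}=0$. If $S$ is the sum of all but the $2i$ largest of these numbers, then*
$$\frac{\sigma_i}{\sigma_{i+1}}-\frac{\sigma_{i-1}}{\sigma_i}\le\frac1S .$$

*Proof.* We start from the classical expansion of $\sigma_i^2-\sigma_{i-1}\sigma_{i+1}$. A monomial with $i-l$ squared variables and $2l$ simple variables has coefficient $C_l=\binom{2l}l-\binom{2l}{l-1}$. In $\sigma_i\sigma_{i+1}$, a monomial with $i-l$ squared and $2l+1$ simple variables has coefficient $\binom{2l+1}l=(2l+1)C_l$.

So $\sigma_i\sigma_{i+1}$ is obtained by multiplying each term of $\sigma_i^2-\sigma_{i-1}\sigma_{i+1}$ by the sum of the variables absent from that term. Each such sum is at least $S$. $\square$

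We may pass to subsequences freely. If $k$ is bounded and $m\to\infty$, then $\Psi\sim L/\rho$ by equation (2) and Lemma 2(3), so we may replace $k$ by $1$. If $m$ is bounded, then $s_*\to\infty$. We can therefore assume that
$$q=0,\quad\text{or}\quad k\to\infty,\quad\text{or}\quad s_*\to\infty.\tag{5}$$

Under $\mathbb P_j$, let a uniformly random set $G$ of $j$ arms have mean $\frac12$, and let the other arms have mean $\frac12-\epsilon'$.

**Claim 3.** *Consider finite problems satisfying (5), with $\epsilon,\delta,\rho\to0$ and $s_*$ converging in $(0,\infty]$. Put*
$$s=(1-5\eta)s_*,\quad s_1=(1-4\eta)s_*,\quad m'=\min\Big\{m,\Big\lfloor\frac q{1-e^{-s_1}}\Big\rfloor\Big\},\quad\bar N=\frac{(1-6\eta)\Psi}{2\epsilon^2}.$$
*If an algorithm returns at most $m$ arms and $\mathbb P_m\{Ans\not\subset G\}\le\delta$, then*
$$\mathbb P_{m'}\{N\le\bar N,\ |Ans|\ge k\}\le2\eta+o(1).$$

*Proof.* If the algorithm would exceed $\bar N$ samples, stop it with $Ans=\emptyset$. At the end, add the true means of the returned arms to the data, and let $J=|Ans\cap G|$. Probabilities below refer to $\mathbb P_{m'}$.

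For $a\notin Ans$, let $\Lambda_a$ be the likelihood ratio of $\frac12$ against $\frac12-\epsilon'$. Let $\sigma_i$ be the elementary symmetric polynomials of these ratios. Up to a factor independent of $j$, the likelihood of the data under $\mathbb P_j$ is $\pi_j=\sigma_{j-J}/\binom nj$. For $J\le j\le2m$, define
$$h_j=j-ne^{-s}\,\frac{\sigma_{j-J-1}}{\sigma_{j-J}} .$$
Then $h_J=J$, and for $j\ge\max\{J,1\}$,
$$\frac{\pi_{j-1}}{\pi_j}=\frac{n-j+1}n\,e^s\Big(1-\frac{h_j}j\Big).\tag{6}$$

Let $r=\lceil\log(1/\eta)/(\eta s_*)\rceil$. This number is bounded, and it is eventually $1$ if $s_*\to\infty$. If $s_*$ is bounded, then $m\ge L/s_*\to\infty$. In both cases $r\le m$ eventually.

*Step 1: $h_j$ is nondecreasing with probability $1-o(1)$.* Let $S$ be the sum of all but the $4m$ largest $\Lambda_a$. Among its terms, at least $n-6m$ belong to arms outside $G$. By (4) and the second-moment bound before it, the sum of $-\log\Lambda_a$ over these arms is at most $(1-6\eta+o(1))ns_*$ plus a term of expected absolute value $O(\sqrt{mns_*})=o(ns_*)$.

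The AM–GM inequality therefore gives $S\ge ne^{-s}$ with probability $1-o(1)$. On this event Claim 2 shows that $h_j$ is nondecreasing. We work on this event from now on.

*Step 2: $J\ge k$ has probability at most $\eta+o(1)$.* If $q=0$, then $J=m'=0$. Otherwise, suppose $J\ge k$. We have $m'-q\le m'e^{-s_1}$. For $m'<j\le m'+r$, equations (5) and (6) give
$$\frac{\pi_{j-1}}{\pi_j}\le e^s\,\frac{j-k}j\le e^s\Big(e^{-s_1}+\frac{r-1}k\Big)=(1+o(1))e^{-\eta s_*}.$$
Hence $\pi_{m'+r}/\pi_{m'}\ge(1-o(1))/\eta$. This likelihood ratio has expectation at most $1$, so Markov's inequality applies.

*Step 3: $Ans\not\subset G$ has probability at most $\eta+o(1)$.* This is immediate if $m'=m$, so let $m'<m$. Then $D:=m'+1-q$ satisfies $D\ge1$ and $D>(m'+1)e^{-s_1}$. We first show that, outside an event of probability at most $\eta$,
$$j-h_j\le e^{4\eta s_*}(j-q)\qquad\text{for }m'<j\le m.\tag{7}$$

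For $q=0$ this follows from $h_j\ge0$. Otherwise $m'\ge q\ge r$ eventually. By Markov's inequality, with probability at least $1-\eta$,
$$\pi_{m'-r}/\pi_{m'}\le1/\eta\le e^{r\eta s_*}.$$
Then some $j_0\in(m'-r,m']$ with $j_0\ge J$ has $\pi_{j_0-1}/\pi_{j_0}\le e^{\eta s_*}$. (If $J>m'-r$, take $j_0=J$.) By (6),
$$j_0-h_{j_0}\le(1+o(1))\,m'e^{2\eta s_*-s_1}\le De^{3\eta s_*}.$$
Monotonicity now gives $m'+1-h_{m'}\le r+De^{3\eta s_*}\le De^{4\eta s_*}$. The last inequality holds because $s_*\to\infty$ or $D\to\infty$, by (5). Using monotonicity once more proves (7).

Put $d=m-m'$ and $f(y)=s_*+\log(1-q/y)$. By (6) and (7),
$$\log\frac{\pi_{m'}}{\pi_m}\le\sum_{j=m'+1}^mf(j)-\eta ds_* .$$
The function $f$ is the derivative of $y\mapsto y\,\mathrm{kl}(q/y,1-e^{-s_*})$, which is nonnegative and equals $L$ at $y=m$. So $\int_{m'}^mf\le L$.

The sum exceeds this integral by at most $1+\log d$. Indeed, for the term $\log(y-q)$, the first interval contributes at most $1$, and the other intervals contribute at most $\log\frac{m-q}D\le\log d$. The term $-\log y$ is decreasing and contributes nothing positive. Since also $f\le s_*$,
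$$\log\frac{\pi_{m'}}{\pi_m}\le L':=\min\{ds_*,\ L+1+\log d-\eta ds_*\}.$$

We have $L-L'\to\infty$. This is clear if $ds_*\le L/2$. Otherwise $ds_*\to\infty$, and $\log d=o(ds_*)$ because $s_*$ is bounded below. The event $Ans\not\subset G$ is determined by the data, so its probability is at most $\delta e^{L'}+\eta+o(1)=\eta+o(1)$.

Finally, $|Ans|\ge k$ implies $J\ge k$ or $Ans\not\subset G$. $\square$

**Finite sets with $s_*$ bounded below.** Claim 3 gives $\mathbb E_{m'}N\ge(1-2\eta-o(1))\bar N$, as required.

**Infinite sets.** Consider the finite problem with
$$k_0=\lceil(1-\eta)q\rceil+1,\qquad m_0=\lceil(k+L)/\eta^2\rceil,\qquad n_0=\lfloor m_0/\rho\rfloor .$$
It satisfies (5). By Lemma 2(2) and 2(3), it has $s_*=\Theta(\eta^2)$, and its value of $\Psi$ is at least $(1-\eta-o(1))$ times the infinite-armed one.

Run a Q-IU algorithm on draws from these $n_0$ arms, and let $Ans$ be the set of arms behind its $k$ returned draws. Since $m_0/n_0\ge\rho$, Claim 3 applies. It remains to show that $\mathbb P_{m'}\{|Ans|<k_0\}=O(\eta)$.

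This is trivial for $q=0$. Otherwise, both $G$ and its complement contain at least $m'=\Omega(k/\eta^2)$ arms. Given $G$, the means of all draws and the whole run, the arms behind the returned draws are independent and uniform within their classes. The expected number of coinciding pairs is thus $O(\eta^2k)$. The event $|Ans|<k_0$ requires more than $\eta q$ such pairs, so Markov's inequality gives the bound.

**Finite sets with $s_*\to0$.** By Lemma 2, $L=o(m)$ and $\Psi\sim t_*/\rho$. Draw $n$ arms from an infinite set. With probability $1-e^{-\Omega(\eta^2m)}\ge1-\delta$, at least $m$ of them reach the threshold of the top $(1+\eta)\rho$ fraction. So a Q-FU algorithm solves Q-IU with parameters $(1+\eta)\rho$ and $2\delta$, at the same cost. The infinite case completes the proof. $\square$

## 10 PROOFS OF LEMMAS 6, 7 AND 8

**Lemma 6.** Draw $M=\lceil2(\eta\omega)^{-2}\log\frac2\beta\rceil$ arms. Sample each a fixed number of times, large enough that $|\hat\mu-\mu|\le\alpha/2$ with probability at least $1-\eta\omega/2$. Let $z$ be the $\lceil\omega M\rceil$-th largest empirical mean, and return $\theta=z+\alpha/2$.

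By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\beta$, a fresh empirical mean satisfies
$$\mathbb P\{\hat\mu>z\}\le(1+\eta/2)\omega,\qquad \mathbb P\{\hat\mu\ge z\}\ge(1-\eta/2)\omega .$$
When $|\hat\mu-\mu|\le\alpha/2$, the event $\mu>\theta$ implies $\hat\mu>z$, and $\hat\mu\ge z$ implies $\mu\ge\theta-\alpha$. Both assertions follow. $\square$

**Lemma 7.** Take $T_1=\lceil C/\alpha^2\rceil$ with $C=C(\eta)\ge1$ large. The bonus is at least $\alpha/2$, and $T_r\ge2^{r-2}T_1$. The ladder is therefore unfaithful with probability at most $\sum_re^{-T_r\alpha^2/2}\le\eta$.

If $I_r<I_{r-1}$, then $\hat\mu_{T_{r-1}}$ or $\hat\mu_{T_r}$ differs from $\mu_a$ by more than $\alpha/(2r(r+1))$. Hoeffding's inequality gives
$$\mathbb EW\le T_1\Big(1+\sum_{r\ge2}2^r\exp\Big(-\frac{2^{r-3}}{r^2(r+1)^2}\Big)\Big)=:W_0 .\qquad\square$$

**Lemma 8.** Every trial has expected charge at most $H+W_0=O_\eta(\epsilon^{-2})$. Choose $w$ so that $4w(H+W_0)\le\eta^2/(2\epsilon^2)$. Let $S_t$ be the running sum of the screen and $\tau$ its duration.

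If $\mu_a\ge\theta+\Delta$, Hoeffding's lemma shows that $e^{-4\Delta S_t}$ is a supermartingale. The arm is rejected with probability at most $e^{-\eta}$, which proves (1).

If $\mu_a\le\theta$, then $S_t$ has drift at most $-\Delta/2$ and steps at least $-2$. Wald's identity gives
$$\mathbb E\tau\le\frac2\Delta\Big(\frac\eta{4\Delta}+2\Big)\le(1+\eta)\frac\eta{2\Delta^2}.$$
The arm passes with probability at most $\mathbb E\tau/H$, so its expected charge is at most $(1+\eta)\mathbb E\tau$. Arms above $\theta$ add at most $\eta^2/(2\epsilon^2)$ to the expectation. Since $\eta=(1+O(\eta))p$, this proves (2). $\square$

## 11 PROOF OF THEOREM 11

As in the proof of Theorem 1(c), $k\to\infty$, and hence $k=o(\Phi)$. After passing to a subsequence, one of two cases holds.

**Case 1: $k\le(1-c)m$ for a constant $c>0$.** This includes infinite sets. For $\eta\le c/10$ and $\epsilon,\delta$ small in terms of $\eta$, we show
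$$2\epsilon^2N_{\rm U}\le(1+O(\eta/c))\Phi+O_\eta(k+L/\rho).\tag{8}$$
This suffices, because $L/\rho\le B=o(\Phi)$.

Let $\kappa=\max\{1,\lfloor\eta/\rho\rfloor\}$, so that $\eta/2\le\kappa\rho\le\frac12$. Given $\kappa$ arms, Median-Elimination [10] uses $O(\kappa\alpha^{-2}\log\frac1\eta)$ samples and returns, with probability at least $1-\eta$, an arm within $\alpha$ of the best. Call its output on $\kappa$ fresh draws a *winner*. A winner has mean at least $\lambda-\alpha$ with probability at least $(1-\eta)^2\kappa\rho$.

Apply $\mathrm{Level}((1-4\eta)\kappa\rho,\delta)$ to the distribution of winners. This costs $O_\eta(L/(\rho\epsilon^2))$ samples. If it succeeds, two things follow.

- We have $\theta\ge\lambda-\alpha$, because $(1+\eta)(1-4\eta)<(1-\eta)^2$.
- A winner has mean at least $\theta-\alpha$ with probability at least $(1-5\eta)\kappa\rho$. By a union bound, at least a $(1-5\eta)\rho$ fraction of the arms have mean at least $\theta-\alpha$.

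Run Algorithm 1 with threshold $\theta-\alpha$, tolerance $\epsilon-2\alpha$ and fraction $(1-5\eta)\rho$. In the finite case, this means replacing $m$ by $\lceil(1-5\eta)m\rceil\ge k$. Each $\rho_i$ is multiplied by at least $1-5\eta/c$.

Let $Z$ be the bound that Theorem 9 gives for the expected cost of this run. If the run exceeds $Z/\eta$ samples, restart the whole procedure. An attempt is restarted with probability at most $\delta+\eta$, and returns a wrong answer with probability at most $2\delta$. Its expected cost is at most $Z+\delta Z/\eta+O_\eta(L/(\rho\epsilon^2))$. Summing over attempts and replacing $\delta$ by $\delta/4$ proves (8).

**Case 2: the set is finite and $m-k=o(m)$.** Here $A\ge(n-m)\log\frac mu$, so $n=o(A)$. Let $C_\eta\ge1$ be the coefficient of $V$ in Theorem 10. Put $c=\min\{w/4,\eta/C_\eta\}$ and $k_1=\lfloor(1-c)m\rfloor$. We use two stages, each with error $\delta/2$, and measure costs in units of $1/(2\epsilon^2)$.

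First find $k_1$ arms by Case 1, with $c\eta$ in place of $\eta$. The value of $\Phi$ for this subproblem is at most $(1-\eta)^{-2}V+O_\eta(n)$. To see this, use the second term in (1) for $x\le\eta$, and use the first term with $\sum_{i<k_1}1/\rho_i\le n/c$ for $x>\eta$. By (8), this stage costs at most $(1+O(\eta))V+o(\Phi)$.

Then remove these arms and apply Theorem 10 with parameters $(k-k_1,\,m-k_1,\,n-k_1)$. The new threshold is at least $\lambda$, and the new fraction is eventually at most $2c\le w/2$. By Lemma 2(3), the new value of $\Psi$ is at most
$$(n-k_1)\Big(\frac Lu+\log\frac mu+1\Big)\le(1+2c)(A+B)+n .$$
The new value of $V$ is eventually at most $2cV$. So this stage costs at most $(1+O(\eta))A+O(\eta V)+o(\Phi)$.

The two stages together cost at most $(1+O(\eta))(A+V)+o(\Phi)$, and $A+V\le\Phi$. Letting $\eta\to0$ completes the proof. $\square$
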